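# An operator-by-operator equivalence between relaxed inertial Tseng methods and the proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare iterative methods for a solvable monotone inclusion problem in a real Hilbert space, one operator at a time. We introduce a class of dissipative methods. It contains the self-adaptive relaxed inertial Tseng method of Mzimela et al., with relaxation bounded away from zero. It also contains the proximal point, forward-backward, extragradient and forward-reflected-backward methods with their usual assumptions and constant step sizes. For each fixed maximal monotone operator we prove three results. First, if one dissipative method converges strongly from all points near one solution, then all of them converge strongly from all points. Second, their iteration counts, maximized over bounded sets of starting points, have the same polynomial order. In general, the counts agree up to constant rescalings and one logarithmic factor, which cannot be removed. Third, their uniform linear rates are determined, up to constants, by an error bound for cycles. For convex minimization, the first result extends to the Chambolle–Dossal version of FISTA.

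**Keywords** Relaxed inertial method · Monotone inclusion problem · Proximal point method · Strong convergence · Linear convergence

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 90C25

## 1 Introduction

Throughout, $H$ is a real Hilbert space. An operator $M:H\to2^H$ with graph $Gra(M)$ is

(a) monotone if $\langle g-v,y-z\rangle\ge0$ for all $(y,g),(z,v)\in Gra(M)$;

(b) maximal monotone if, in addition, it has no proper monotone extension.

In case (b), the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$, $\lambda>0$, is a single-valued map on $H$. We consider the Monotone Inclusion Problem (MIP)

$$\text{find } x\in H \text{ such that } 0\in Mx, \tag{1.1}$$

with $M$ maximal monotone and solution set $\Omega\neq\emptyset$. The basic method for (1.1) is the Proximal Point Method (PPM) $x_{n+1}=J^M_\lambda x_n$. Rockafellar [21] proved its weak convergence, and Güler [11] showed that strong convergence can fail.

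In applications, $M=A+B$, where $A$ is monotone and $L$-Lipschitz continuous, $B$ is maximal monotone, and only the resolvent of $B$ is available. One then uses Tseng's method [24],

$$y_n=J^B_\lambda(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n+\lambda(Ax_n-Ay_n),\qquad \lambda L<1. \tag{1.2}$$

Since the work of Alvarez and Attouch [1], inertia and relaxation have been added to such schemes in order to speed them up; see, for example, [6]. Building on Dong [10], Mzimela, Izuchukwu, Mebawondu and Narain [18] proved weak convergence of a relaxed inertial version of (1.2) with self-adaptive step sizes, under a bound on the inertia that depends only on the relaxation. They left linear convergence for future work.

A theorem for a class of operators does not say how two methods compare on a given problem. Can inertia and relaxation turn weak convergence into strong convergence for some operator, or improve the order of the rate? Does splitting $M$ ever lose what the PPM would achieve?

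Partial answers are known. The effect of inertia can be computed for affine maps, where it may help or harm [12], [16, Example 10]. For smooth minimization, momentum methods with small steps follow a rescaled gradient flow on bounded time intervals [13]. The closest results to ours belong to the theory of asymptotic equivalence of Passty, Miyadera–Kobayasi, Sugimoto–Koizumi and Güler, surveyed in [20, Sect. 8]. They transfer convergence between the PPM and the flow $\dot x\in-Mx$ when the step sizes are square summable or $M$ is a subdifferential. They do not cover a general monotone operator with non-vanishing steps. Moreover, the map defined by (1.2) need not be nonexpansive.

We answer both questions for a class of *dissipative methods* (Definition 3.4), which contains the PPM and the method of [18] with $\inf\tau_n>0$. The operator $M$ is fixed, and all constants depend only on the dissipativity constant of the methods.

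1. **Strong convergence (Theorem 4.2).** If one dissipative method converges strongly from every point near one solution, then every dissipative method converges strongly from every point. To our knowledge, for general $M$ this is new even for the PPM with two different constant step sizes.

2. **Iteration counts (Theorem 4.5).** Count the iterations needed to make the residual, or the distance to $\Omega$, at most $\delta$ from the worst starting point in a ball. A bound $O(\delta^{-\beta})$, $\beta>0$, on all balls holds for every dissipative method or for none. In general, the counts agree up to constant rescalings and a logarithmic factor. Example 5.4 shows that this factor can occur.

3. **The rate itself (Theorem 4.7).** For the distance to $\Omega$, uniform linear and polynomial rates are characterized by an error bound for *cycles*. The usual error bound is known to characterize linear convergence of averaged iterations (see [14]), but its constant determines the rate only up to squaring. The constant for cycles determines the order of the rate. This settles, in uniform form, the linear convergence question of [18].

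4. **Convex minimization (Theorem 4.9).** FISTA with the parameters of Chambolle and Dossal [9] converges strongly from every point if and only if the PPM does. This property is unchanged when the objective, normalized to have minimum zero, is replaced by a convex function comparable to it near one minimizer.

The main tool is a two-sided comparison with the PPM that is uniform in time (Lemma 4.1). Its proof uses interpolation in time, as in the error analysis of [19]. The passage from such an estimate to strong convergence follows the almost-orbit argument described in [20].

Section 2 collects elementary facts. Section 3 defines dissipative methods and verifies the definition for the schemes above. Section 4 contains the main results, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

Let $\mathbb B(p,R)$ denote the closed ball with centre $p$ and radius $R$, and let $P_\Omega$ be the projection onto $\Omega$. We write

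$$J=J^M_1,\qquad d(x)=\operatorname{dist}(x,\Omega),\qquad \rho(x)=\|x-Jx\|.$$

The resolvent is firmly nonexpansive [4, Chap. 23]:

$$\|Jx-Jx'\|^2+\|(x-Jx)-(x'-Jx')\|^2\le\|x-x'\|^2. \tag{2.1}$$

Hence $\rho$, like $d$, is $1$-Lipschitz continuous, and $\rho\le d$. An *orbit* is a sequence $u_k=J^ku_0$. For an orbit we put $q_k=u_k-u_{k+1}\in Mu_{k+1}$.

**Lemma 2.1** *Let $\{u_k\}$ and $\{u'_k\}$ be orbits and let $p\in\Omega$. Then:*

*(a) $\|u_k-p\|$, $d(u_k)$ and $\rho(u_k)=\|q_k\|$ are non-increasing;*

*(b) $\sum_k\|q_k-q_k'\|^2\le\|u_0-u_0'\|^2$, and in particular $\sum_k\rho(u_k)^2\le d(u_0)^2$;*

*(c) the numbers $\langle q_k,u_{k+1}-p\rangle$ are non-negative, and their sum is at most $\frac12\|u_0-p\|^2$.*

*Proof* Parts (a) and (b) follow from (2.1). For (c), use monotonicity and the identity $2\langle q_k,u_{k+1}-p\rangle+\|q_k\|^2=\|u_k-p\|^2-\|u_{k+1}-p\|^2$. □

For $\eta\ge0$, the enlargement $M^\eta$ (see [8]) is defined by

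$$g\in M^\eta y\iff\langle g-v,y-z\rangle\ge-\eta\quad\forall (z,v)\in Gra(M).$$

Taking $(z,v)=(Jx,q)$ with $q=x-Jx$, we see that $g\in M^\eta y$ implies

$$\|q\|^2+\langle g,x-y\rangle-\eta\le\langle q,g+x-y\rangle. \tag{2.2}$$

**Lemma 2.2** *Let $M=A+B$, where $A$ is $L$-Lipschitz continuous and $B$ is maximal monotone. If $g\in My$ and $0<\lambda\le1$, then*

$$\|w-J^B_\lambda(w-\lambda Aw)\|\le(2+L)\|w-y\|+\|g\|\quad\forall w\in H.$$

*In particular, the left-hand side is at most $(3+L)\rho(w)$.*

*Proof* We have $y=J^B_\lambda(y-\lambda Ay+\lambda g)$, and $J_\lambda^B$ is nonexpansive. For the last assertion, take $y=Jw$ and $g=w-Jw$. □

## 3 Proposed framework

We first recall the method of [18].

**Assumption 3.1** $M=A+B$, where $A:H\to H$ is monotone and $L$-Lipschitz continuous, $B$ is maximal monotone, and $\Omega\ne\emptyset$.

**Assumption 3.2** There are $\epsilon,\underline\tau>0$ such that, for all $n\ge1$, we have $0\le\theta_n\le\theta_{n+1}\le1$, $\underline\tau\le\tau_n<1$ and

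$$s_n\ge\psi_{n+1}+\epsilon,\quad\text{where } s_n=\Big(\frac1{\tau_n}-1\Big)(1-\theta_n),\quad \psi_n=\theta_n(1+\theta_n+s_n). \tag{3.1}$$

Inequality (3.1) is [18, (4.25)], which holds in each of the three cases of [18, Assumption 3.2]. Thus all parameters allowed in [18, Theorem 4.2] are covered.

**Algorithm 3.3** *Relaxed inertial Tseng method.*

**Step 0:** Choose $x_0=x_1\in H$, $\mu\in(0,1)$ and $\lambda_1=1$. Set $n=1$.

**Step 1:** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n)$.

**Step 2:** Compute $z_n=y_n+\lambda_n(Aw_n-Ay_n)$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$

with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$.

**Step 3:** Put $x_{n+1}=(1-\tau_n)w_n+\tau_nz_n$, increase $n$ by one, and return to Step 1.

The choice $\lambda_1=1$ is a normalization, since a general $\lambda_1$ amounts to replacing $(A,B,L)$ by $(\lambda_1A,\lambda_1B,\lambda_1L)$. In [18] one has $\theta_1=0$, so $x_0=x_1$ is no restriction either.

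The next definition modifies the relative error criterion of Solodov and Svaiter [22] by allowing a stored energy $\Phi_n$ and finitely many exceptional steps.

**Definition 3.4** Let $K\ge1$. A sequence $\{x_n\}_{n\ge1}$ is a *path* for $M$ with constant $K$ if it is equipped with $X_n,y_n,g_n\in H$, $h_n\in[1/K,K]$ and $\eta_n,r_n\ge0$ such that

$$X_{n+1}=X_n-h_ng_n,\qquad g_n\in M^{\eta_n}y_n,\qquad \max\{\|g_n\|,\|X_n-y_n\|,\|X_n-x_n\|,\sqrt{\eta_n}\}\le Kr_n. \tag{3.2}$$

(a) The path has *finite energy* if $\sum_nr_n^2<\infty$.

(b) The path is *$K$-dissipative* if $r_{n+1}\le Kr_n$ for all $n$, and there are $\Phi_n\in[0,Kr_n^2]$ such that

$$D_n:=\|X_n-y_n\|^2-\|X_{n+1}-y_n\|^2-2h_n\eta_n\ge K^{-1}r_n^2+\Phi_{n+1}-\Phi_n \tag{3.3}$$

for all but at most $K$ indices $n$.

(c) A *$K$-dissipative method* for $M$ assigns to every $x\in H$ a $K$-dissipative path with $x_1=x$ and $r_1\le K\rho(x)$.

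From now on, $C,C_0,C_1\geq 1$ denote constants that depend only on $K$, unless stated otherwise. The value of $C$ may change from line to line. By (2.2) and (3.2), every path satisfies

$$\rho(x_n)\le Cr_n. \tag{3.4}$$

**Proposition 3.5** *Under Assumptions 3.1 and 3.2, Algorithm 3.3 is a $K$-dissipative method, where $K$ depends only on $\epsilon$, $\underline\tau$, $\mu$ and $L$.*

*Proof* In this proof, constants depend on these four numbers. The sequence $\{\lambda_n\}$ is non-increasing and lies in $[\min\{1,\mu/L\},1]$. By (3.1), $1-\theta_n\ge\epsilon\underline\tau$ and $\psi_{n+1}\le1/\underline\tau$. Following [2], put

$$a_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,\qquad b_n=\theta_na_n.$$

Then $\{a_n\}$ is non-decreasing, $1\le a_n\le1/(\epsilon\underline\tau)$, and $a_n=1+b_{n+1}$. With $v_n=x_n-x_{n-1}$ and $G_n=w_n-z_n$, define

$$X_n=x_n+b_nv_n,\quad g_n=G_n/\lambda_n,\quad h_n=a_n\tau_n\lambda_n,\quad\eta_n=0,\quad r_n=\|w_n-y_n\|+\|v_n\|.$$

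Steps 1 and 2 give $g_n\in My_n$. Since $v_{n+1}=\theta_nv_n-\tau_nG_n$, we have

$$X_{n+1}-X_n=a_n(v_{n+1}-\theta_nv_n)=-h_ng_n.$$

The bounds in (3.2) are immediate. Also $\|v_{n+1}\|+\|w_{n+1}-y_n\|\le Cr_n$, so Lemma 2.2 gives $r_{n+1}\le Cr_n$. The same lemma gives $r_1\le(3+L)\rho(x_1)$.

It remains to prove (3.3). Call $n$ regular if

$$\lambda_{n+1}\ge\sqrt\mu\,\lambda_n\quad\text{and}\quad(a_{n+1}-a_n)\psi_{n+1}\le\epsilon/2.$$

By the monotonicity and the bounds for $\{\lambda_n\}$ and $\{a_n\}$, all but at most $C$ indices are regular. For regular $n$ we have $\lambda_n\|Aw_n-Ay_n\|\le\sqrt\mu\|w_n-y_n\|$, and therefore

$$\|G_n\|\ge(1-\sqrt\mu)\|w_n-y_n\|,\qquad2\langle G_n,w_n-y_n\rangle\ge\|G_n\|^2. \tag{3.5}$$

Observe that $X_n+X_{n+1}-2w_n=b_{n+1}(\theta_nv_n+v_{n+1})-\tau_nG_n$. Using this and (3.5), we get

$$\begin{aligned}
D_n&=a_n\langle\tau_nG_n,X_n+X_{n+1}-2y_n\rangle\\
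&\ge a_n\Big[\Big(\frac1{\tau_n}-1\Big)\|v_{n+1}-\theta_nv_n\|^2+b_{n+1}\big(\theta_n^2\|v_n\|^2-\|v_{n+1}\|^2\big)\Big].
\end{aligned}$$

Since $\|v_{n+1}-\theta_nv_n\|^2\ge(1-\theta_n)(\|v_{n+1}\|^2-\theta_n\|v_n\|^2)$, it follows that

$$D_n\ge a_n(s_n-b_{n+1})\|v_{n+1}\|^2-c_n\|v_n\|^2,$$

where, for every $n$,

$$c_n:=b_n(s_n-\theta_nb_{n+1})=a_n\psi_n-b_n(1+b_n).$$

Iterating $s_n\ge\theta_{n+1}(1+s_{n+1})$ gives $s_n\ge b_{n+1}$. Hence $0\le c_n\le C$. For regular $n$, (3.1) yields

$$a_n(s_n-b_{n+1})\ge c_{n+1}+\epsilon-(a_{n+1}-a_n)\psi_{n+1}\ge c_{n+1}+\epsilon/2.$$

With $\Phi_n=(c_n+\epsilon/4)\|v_n\|^2$, we obtain

$$D_n\ge\frac\epsilon4\big(\|v_n\|^2+\|v_{n+1}\|^2\big)+\Phi_{n+1}-\Phi_n.$$

Finally, $r_n\le C(\|v_n\|+\|v_{n+1}\|)$ by (3.5). This proves (3.3). □

**Proposition 3.6** *The following methods are dissipative, with $K$ depending only on the parameters named.*

*(a) The hybrid proximal extragradient method [22]: $x_{n+1}=x_n-h_ng_n$, where $0<\underline h\le h_n\le\overline h$, $0\le\sigma<1$, and*

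$$g_n\in M^{\eta_n}y_n,\qquad\|x_{n+1}-y_n\|^2+2h_n\eta_n\le\sigma^2\|x_n-y_n\|^2.$$

*(b) Under Assumption 3.1 with $L<1/2$, the forward-reflected-backward method [15] with normalized step: $x_0=x_1$ and $x_{n+1}=J_1^B(x_n-2Ax_n+Ax_{n-1})$.*

*Proof* (a) Take $X_n=x_n$, $r_n=\|x_n-y_n\|$ and $\Phi_n=0$. Then (3.2) holds, and

$$2h_n\big(\langle g_n,x_n-y_n\rangle-\eta_n\big)\ge D_n\ge(1-\sigma^2)r_n^2.$$

So (2.2) gives $r_n\le C\rho(x_n)$. By (3.4), $r_{n+1}\le C(\rho(x_n)+\|x_{n+1}-x_n\|)\le Cr_n$.

(b) Let $v_n=x_n-x_{n-1}$ and $\Delta_n=Ax_n-Ax_{n-1}$. Take $X_n=x_n-\Delta_n$, $y_n=x_{n+1}$, $h_n=1$, $\eta_n=0$ and $r_n=\|v_n\|+\|v_{n+1}\|$. Then $g_n=X_n-X_{n+1}\in My_n$. With $\Phi_n=\frac12\|v_n\|^2-\|\Delta_n\|^2\ge0$, we have

$$D_n=\|v_{n+1}+\Delta_n\|^2-\|\Delta_{n+1}\|^2\ge\big(\tfrac12-L\big)\big(\|v_n\|^2+\|v_{n+1}\|^2\big)+\Phi_{n+1}-\Phi_n.$$

Nonexpansiveness of $J_1^B$ gives $r_{n+1}\le Cr_n$, and Lemma 2.2 gives $r_1\le C\rho(x_1)$. □

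**Remark 3.7** Part (a) contains:

- the PPM with step sizes in a compact subset of $(0,\infty)$;
- Tseng's method (1.2) [22];
- the extragradient method for variational inequalities with $\lambda L<1$ [17];
- the forward-backward method with $\frac1L$-inverse strongly monotone $A$ and $\lambda L<2$ [23].

## 4 Convergence analysis

In this section, $M$ is any maximal monotone operator with $\Omega\neq\emptyset$. The first lemma shows that the distance between a dissipative path and an orbit is controlled by the energy of either one.

**Lemma 4.1** *Let $\{x_n\}$ be a path with constant $K$, and let $n\ge m\ge1$. Put $u_k=J^kx_m$ and $k_n=\lfloor h_m+\dots+h_{n-1}\rfloor$. Then*

$$\|x_n-u_{k_n}\|^2\le C\sum_{j=m}^nr_j^2. \tag{4.1}$$

*If the path is $K$-dissipative, then also*

$$\|x_n-u_{k_n}\|^2+\sum_{j=m}^nr_j^2\le C\Big(r_m^2+\sum_{k=0}^{k_n}\rho(u_k)^2\Big), \tag{4.2}$$

$$\|x_n-p\|^2+\sum_{j=m}^nr_j^2\le C\big(r_m^2+\|x_m-p\|^2\big)\quad\forall p\in\Omega. \tag{4.3}$$

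*Proof* For the moment, let $\{u_k\}$ be an arbitrary orbit. Put $t_m=0$ and $t_{j+1}=t_j+h_j$. Let $X(t)$ and $u(t)$ be the piecewise affine functions with $X(t_j)=X_j$ and $u(k)=u_k$. On $[t_j,t_{j+1})$ set $(g,y,\eta,r)=(g_j,y_j,\eta_j,r_j)$, and on $[k,k+1)$ set $(q,\hat u)=(q_k,u_{k+1})$. Then $\dot X=-g$ and $\dot u=-q$ almost everywhere. Write

$$S_n=\sum_{j=m}^{n-1}r_j^2,\qquad Q_n=\int_0^{t_n}\|q\|^2dt.$$

Note that

$$\|u(t_n)-u_{k_n}\|^2\le Q_n\le\sum_{k=0}^{k_n}\rho(u_k)^2. \tag{4.4}$$

**Claim 1:**

$$\|X_n-u(t_n)\|^2+Q_n+\sum_{j=m}^{n-1}D_j\le\|X_m-u_0\|^2+C\sqrt{S_nQ_n}. \tag{4.5}$$

Since $q\in M\hat u$ and $g\in M^\eta y$, we have $\langle g-q,y-\hat u\rangle\ge-\eta$. Hence

$$\begin{aligned}
\frac d{dt}\|X-u\|^2&=-2\langle g-q,(y-\hat u)+(X-y)-(u-\hat u)\rangle\\
&\le\big[2\eta-2\langle g,X-y\rangle\big]-2\langle q,u-\hat u\rangle+2\langle q,X-y\rangle+2\langle g,u-\hat u\rangle.
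\end{aligned}$$

The integral of the square bracket over $[t_j,t_{j+1}]$ equals $-D_j$.

On $[k,k+1)$ we have $u-\hat u=(k+1-t)q_k$. Moreover, $\int_k^{k+s}2(k+1-t)\,dt\ge s$ for $s\in[0,1]$. Thus $\int_0^{t_n}2\langle q,u-\hat u\rangle\,dt\ge Q_n$.

By (3.2), the last two terms are at most $Cr\|q\|$, whose integral is at most $C\sqrt{S_nQ_n}$. This proves Claim 1.

For any path, $|D_j|\le Cr_j^2$. So (4.5) and Young's inequality give

$$\|X_n-u(t_n)\|^2+\tfrac12Q_n\le\|X_m-u_0\|^2+CS_n.$$

Taking $u_0=x_m$ and using (3.2) and (4.4), we obtain (4.1).

**Claim 2:** If the path is $K$-dissipative, then

$$\|X_n-u(t_n)\|^2+S_n+r_n^2\le CW_n,\qquad W_n:=\|X_m-u_0\|^2+r_m^2+Q_n.$$

Let $Z$ be the set of indices at which (3.3) fails. For $j\in Z$, (3.3) becomes true after adding $Cr_j^2$ to $D_j$, because $\Phi_{j+1}\le K^3r_j^2$. Summing,

$$\sum_{j=m}^{n-1}D_j\ge K^{-1}S_n-Kr_m^2-C\sum_{j\in Z\cap[m,n)}r_j^2.$$

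Insert this into (4.5), apply Young's inequality, and use $r_n^2\le r_m^2+K^2S_n$. For all $n\ge m$ we get

$$\|X_n-u(t_n)\|^2+S_n+r_n^2\le C\Big(W_n+\sum_{j\in Z\cap[m,n)}r_j^2\Big). \tag{4.6}$$

The sequence $\{W_n\}$ is non-decreasing and $Z$ has at most $K$ elements. Applying (4.6) to the elements of $Z\cap[m,\infty)$ in increasing order gives $r_j^2\le CW_j$ for each of them. Substituting these bounds in (4.6) proves Claim 2.

The choices $u_0=x_m$ and $u_0=p$ in Claim 2 give (4.2) and (4.3). □

### 4.1 Strong convergence

We say that $M$ has **property (S)** if $\{J^kx\}$ converges strongly for every $x\in H$.

**Theorem 4.2** *The following are equivalent.*

*(a) $M$ has property (S).*

*(b) Every path of finite energy converges strongly to a point of $\Omega$.*

*(c) Every dissipative method for $M$ converges strongly from every starting point.*

*(d) Some dissipative method for $M$ converges strongly from every starting point in some neighbourhood of some $p\in\Omega$.*

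*In particular, under Assumptions 3.1 and 3.2, Algorithm 3.3 converges strongly from every starting point if and only if $A+B$ has property (S).*

*Proof* (a)⇒(b). Let $p_m=\lim_kJ^kx_m$. Since $k_n\to\infty$, (4.1) gives

$$\limsup_{n\to\infty}\|x_n-p_m\|^2\le C\sum_{j\ge m}r_j^2.$$

The right-hand side tends to $0$ as $m\to\infty$, so $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$ by (3.4). This argument uses only orbits that start at points of the path.

(b)⇒(c). By (4.3), dissipative paths have finite energy.

(c)⇒(d). The PPM is dissipative.

(d)⇒(a). Suppose that the method converges strongly from every point of $U=\mathbb B(p,\delta)$.

First let $\{u_k\}$ be an orbit with $u_0\in U$. It stays in $U$. Run the method from $u_l$, and let $x^*$ be the limit. By (4.2) and $r_1\le K\rho(u_l)$,

$$\|x_n-u_{l+k_n}\|^2\le C\sum_{k\ge l}\rho(u_k)^2=:\delta_l^2\quad\forall n.$$

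Since $k_n\to\infty$, $k_{n+1}-k_n\le K+1$ and $u_{k+1}-u_k\to0$, we get $\limsup_k\|u_k-x^*\|\le\delta_l$. As $\delta_l\to0$, the orbit is a Cauchy sequence.

Now let $\{u_k\}$ be any orbit. Choose $s\in(0,1)$ with $s\|u_0-p\|\le\delta$, and put $\xi_k=p+s(u_k-p)\in U$. We use the transportation formula of [8]: for $(z,v)\in Gra(M)$,

$$0\le s\langle q_k-v,u_{k+1}-z\rangle+(1-s)\langle-v,p-z\rangle=\langle sq_k-v,\xi_{k+1}-z\rangle+\eta_k,$$

where $\eta_k=s(1-s)\langle q_k,u_{k+1}-p\rangle$. Thus $\xi_k-\xi_{k+1}=sq_k\in M^{\eta_k}\xi_{k+1}$.

By Lemma 2.1, $\{\xi_k\}$ is a path of finite energy, with $X_k=\xi_k$, $y_k=\xi_{k+1}$, $h_k=1$ and $r_k^2=\|q_k\|^2+\eta_k$. It lies in $U$, so all orbits starting on it converge strongly. By the proof of (a)⇒(b), $\{\xi_k\}$ converges strongly, and hence so does $\{u_k\}$. □

### 4.2 Iteration counts

Let $e$ denote either of the error measures $d$ and $\rho$. The next two lemmas transfer progress at a single scale, first to the PPM and then from it.

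**Lemma 4.3** *Let $\{u_k\}$ be an orbit with $e(u_0)\le s$, and let $\alpha\in(0,1)$. Suppose that a $K$-dissipative method, started at any point of this orbit, reaches $e(x_n)\le\delta$ for some $n\le N$. Then $e(u_k)\le\delta+\alpha s$ for all $k\ge C\alpha^{-2}N$.*

*Proof* Start the method at $u_l$, and choose $n\le N$ with $e(x_n)\le\delta$. Then $k_n\le KN$, and (4.2) gives

$$\|x_n-u_{l+k_n}\|^2\le C_1N\rho(u_l)^2. \tag{4.7}$$

Put $l_*=\lceil C_1\alpha^{-2}N\rceil$.

**Case 1:** $e=d$. Take $l=l_*$. By Lemma 2.1, $\rho(u_l)^2\le s^2/l$. Hence (4.7) yields $d(u_{l+k_n})\le\delta+\alpha s$.

**Case 2:** $e=\rho$. Take $l=0$, and apply Lemma 2.1(b) to the orbits starting at $u_{k_n}$ and at $x_n$. By (4.7), there is $i<l_*$ such that

$$\rho(u_{k_n+i})\le\rho(J^ix_n)+\alpha s\le\delta+\alpha s.$$

In both cases the conclusion follows, since $e(u_k)$ is non-increasing. □

**Lemma 4.4** *There are $C_0\geq1$ and $\alpha_0\in(0,1)$, depending only on $K$, with the following property. Let $\{x_n\}$ be a $K$-dissipative path, put $E_n=e(x_n)+r_n$, and let $E_m\le s$. Let $T\ge1$ be an integer such that*

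$$e(J^Tx_i)\le\alpha_0s\quad\text{whenever } i\ge m\text{ and }e(x_i)\le C_0s.$$

*Then $E_n\le s/2$ for some $n\in[m,m+CT]$.*

*Proof* We first argue with an unspecified $\alpha\in(0,1)$ in place of $\alpha_0$. The constants in the two cases do not depend on $\alpha$.

**Case 1:** $e=d$. By (4.3) with $p=P_\Omega x_m$, we can choose $C_0$ so that $d(x_i)\le C_0s$ for $i\ge m$ and $\sum_{j\ge m}r_j^2\le C_0^2s^2$.

Starting at $m$, consider $\lceil\alpha^{-2}\rceil$ consecutive blocks of $\lceil KT\rceil+1$ indices each. On one of them, say $\{i,\dots,n\}$, we have $\sum_{j=i}^nr_j^2\le C_0^2\alpha^2s^2$. The integer $k=\lfloor h_i+\dots+h_{n-1}\rfloor$ is at least $T$. By (4.1),

$$E_n\le d(J^kx_i)+\|x_n-J^kx_i\|+r_n\le C\alpha s.$$

**Case 2:** $e=\rho$. Put $l=\lceil\alpha^{-2}T\rceil$. By (4.2) and the hypothesis with $i=m$,

$$\sum_{j=m}^{m+l}r_j^2\le C\big(s^2+Ts^2+(Kl+1)\alpha^2s^2\big)\le Cl\alpha^2s^2.$$

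Hence some $n\in[m,m+l]$ has $r_n\le C\alpha s$. By (3.4), $E_n\le C\alpha s$.

It remains to choose $\alpha_0$ so that $C\alpha_0\le1/2$ in both cases. □

Fix $p\in\Omega$. For a method $\mathcal A$ with iterates $x_n$, define

$$N^e_{\mathcal A}(R,\delta)=\sup_{x_1\in\mathbb B(p,R)}\ \inf\{n\ge1:e(x_n)\le\delta\}\in[1,\infty].$$

The supremum is over starting points only; the operator is fixed.

**Theorem 4.5** *Let $\mathcal A$ and $\mathcal B$ be $K$-dissipative methods for $M$, and let $e\in\{d,\rho\}$. For $0<\delta\le R<\infty$,*

$$N^e_{\mathcal A}(R,\delta)\le C\sum_{0\le j\le\log_2(R/\delta)}N^e_{\mathcal B}\Big(CR,\frac{2^j\delta}C\Big). \tag{4.8}$$

*Within the same number of iterations, $\mathcal A$ reaches $e(x_n)+r_n\le\delta$. Consequently:*

*(a) $N^e_{\mathcal A}(R,\delta)\le C\big(1+\log_2(R/\delta)\big)N^e_{\mathcal B}(CR,\delta/C)$;*

*(b) for each $\beta>0$, the estimate $N^e(R,\delta)=O(\delta^{-\beta})$ as $\delta\to0$, for every $R$, holds for $\mathcal A$ if and only if it holds for $\mathcal B$.*

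*Proof* Run $\mathcal A$ from $x_1\in\mathbb B(p,R)$. Then $E_1\le(1+K)R$. By (4.3), all iterates lie in $\mathbb B(p,C_1R)$, and so do all orbits starting at them.

Suppose that $E_m\le s$ and that $N=N^e_{\mathcal B}(C_1R,\alpha_0s/2)$ is finite. Apply Lemma 4.3 to $\mathcal B$, with $(s,\delta,\alpha)$ replaced by $(C_0s,\ \alpha_0s/2,\ \alpha_0/(2C_0))$. It shows that the hypothesis of Lemma 4.4 holds with some $T\le CN$. Hence $E_n\le s/2$ for some $n\le m+CN$.

Use this successively for $s=2^j\delta$, $j=j_0,j_0-1,\dots,1$, where $j_0$ is the least integer with $2^{j_0}\delta\ge(1+K)R$. At most $C$ of these $j$ exceed $\log_2(R/\delta)$, and each corresponding count is bounded by the term $j=0$ in (4.8). This proves (4.8) and the assertion following it.

Part (a) follows because $N^e_{\mathcal B}$ is non-increasing in the tolerance. Part (b) follows by summing a geometric series and then exchanging $\mathcal A$ and $\mathcal B$. □

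### 4.3 An error bound for cycles

We now express the common rate in terms of $M$. For $R\in(0,\infty]$, an *$R$-cycle* is a periodic sequence $\xi=\{\xi_k\}$ in $\mathbb B(p,R)$, where $\mathbb B(p,\infty)=H$. If $P$ is a period, put

$$\bar d(\xi)=\Big(\frac1P\sum_{k=1}^Pd(\xi_k)^2\Big)^{1/2},\qquad\bar\rho(\xi)=\Big(\frac1P\sum_{k=1}^P\|\xi_{k+1}-J\xi_k\|^2\Big)^{1/2}.$$

Let $\gamma(R)$ be the largest $\gamma\in[0,1]$ such that

$$\bar\rho(\xi)\ge\gamma\,\bar d(\xi)\quad\text{for all $R$-cycles }\xi. \tag{4.9}$$

For period one, (4.9) is the usual error bound $\rho\ge\gamma d$.

Since $J$ is nonexpansive, $\|\xi_{k+l}-J^l\xi_k\|\le\sum_{i=k}^{k+l-1}\|\xi_{i+1}-J\xi_i\|$. By Minkowski's inequality, for every $l\ge1$,

$$\bar d(\xi)\le\Big(\frac1P\sum_{k=1}^Pd(J^l\xi_k)^2\Big)^{1/2}+l\,\bar\rho(\xi). \tag{4.10}$$

Conversely, a slow orbit can be closed into a cycle.

**Lemma 4.6** *Let $\{u_k\}$ be an orbit in $\mathbb B(p,R)$ with $s=d(u_0)>0$. If $m\ge3$ and $d(u_{2m})\ge s/2$, then there is an $R$-cycle with $\bar d(\xi)\ge s/4$ and $\bar\rho(\xi)\le6s/m$.*

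*Proof* The set $V=\mathbb B(p,R)\cap\mathbb B(P_\Omega u_0,s)$ is closed, convex and $J$-invariant. It contains the orbit and has diameter at most $2s$. With $\alpha=3/m$, consider

$$\xi_{k+1}=(1-\alpha)J\xi_k+\alpha u_{k+1},\qquad0\le k<2m.$$

The map $\xi_0\mapsto\xi_{2m}$ is a strict contraction of $V$. Its fixed point defines a cycle of period $2m$, with $\|\xi_{k+1}-J\xi_k\|\le2\alpha s$. For $m\le k\le2m$,

$$\|\xi_k-u_k\|\le2s(1-\alpha)^k\le2s\exp(-3)\le s/10.$$

Thus $d(\xi_k)\ge2s/5$ on at least half of the period, and so $\bar d(\xi)\ge s/4$. □

The halving time of a method $\mathcal A$ is

$$T_{\mathcal A}(R)=\sup_{x_1\in\mathbb B(p,R)}\ \inf\{n\ge1:d(x_n)\le d(x_1)/2\}.$$

**Theorem 4.7** *Let $\mathcal A$ be a $K$-dissipative method for $M$.*

*(a) For $R\in(0,\infty]$, with the convention $1/0=\infty$,*

$$\frac1{C\gamma(R)}\le T_{\mathcal A}(R)\le\frac C{\gamma(CR)}.$$

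*(b) If $\gamma(CR)>0$ and $x_1\in\mathbb B(p,R)$, then $\{x_n\}$ converges to some $x^*\in\Omega$, and*

$$\|x_n-x^*\|\le C\,2^{-\gamma(CR)n/C}\,d(x_1).$$

*(c) Let $\beta>0$. Then $N^d_{\mathcal A}(R,\delta)=O(\delta^{-\beta})$ for every finite $R$ if and only if, for every finite $R$, there is $c_R>0$ with $\bar\rho(\xi)\ge c_R\,\bar d(\xi)^{1+\beta}$ for all $R$-cycles.*

*Proof* (b) The iterates lie in $\mathbb B(p,C_1R)$. Put $\gamma=\gamma(C_1R)$. By Lemma 4.6, $J^{2m}$ halves $d$ on this ball whenever $m>24/\gamma$. Hence Lemma 4.4, with $e=d$, applies at every scale with some $T\le C/\gamma$. This gives indices $m_j\le1+Cj/\gamma$ with

$$E_{m_j}\le2^{-j}(1+K)d(x_1).$$

By (4.3), $\|x_n-P_\Omega x_{m_j}\|\le CE_{m_j}$ for all $n\ge m_j$. Part (b) follows.

(a) The upper bound follows from (b). For the lower bound, suppose that $N=T_{\mathcal A}(R)<\infty$. Apply Lemma 4.3 with $s=d(u_0)$, $\delta=s/2$ and $\alpha=1/4$. It gives $l\le CN$ such that $d(J^lu_0)\le\frac34d(u_0)$ for all $u_0\in\mathbb B(p,R)$. By (4.10), $\gamma(R)\ge1/(4l)$.

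(c) By Theorem 4.5(b), we may assume that $\mathcal A$ is the PPM with step $1$. If the complexity bound holds, use (4.10) with $l=N^d_{\mathcal A}(R,\bar d(\xi)/2)$. This gives

$$\bar\rho(\xi)\ge\frac{\bar d(\xi)}{2l}\ge c_R\,\bar d(\xi)^{1+\beta}.$$

Conversely, the bound for cycles and Lemma 4.6 show that an orbit in $\mathbb B(p,R)$ at distance $s$ from $\Omega$ halves this distance in $O(s^{-\beta})$ steps. Summing over the successive halvings gives $O(\delta^{-\beta})$. □

### 4.4 Convex minimization and Nesterov inertia

Let $F:H\to[0,\infty]$ be convex and lower semicontinuous, with attained minimum $0$. Write $F^*$ for its conjugate. After a translation we may assume that $F(0)=0$, so that $F^*\ge0=F^*(0)$. The following lemma uses the functional of Brézis and Ekeland [7].

**Lemma 4.8** *Let $\{\xi_j\}$ be bounded, let $h>0$, and put $g_j=(\xi_j-\xi_{j+1})/h$. If*

$$\sum_j\big(F(\xi_j)+F^*(g_j)+\|g_j\|^2\big)<\infty,$$

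*then $\{\xi_j\}$ is a path of finite energy for $\partial F$.*

*Proof* Put $\eta_j=F(\xi_j)+F^*(g_j)-\langle g_j,\xi_j\rangle\ge0$. Then $g_j$ is an $\eta_j$-subgradient of $F$ at $\xi_j$, so $g_j\in(\partial F)^{\eta_j}\xi_j$. Since $2h\langle g_j,\xi_j\rangle\ge\|\xi_j\|^2-\|\xi_{j+1}\|^2$, we have $\sum_j\eta_j<\infty$. Take $X_j=y_j=\xi_j$ and $r_j^2=\|g_j\|^2+\eta_j$. □

Suppose that $F=f+\varphi$, where $f$ is convex with $L$-Lipschitz gradient and $\varphi$ is proper, convex and lower semicontinuous. For $0<\lambda\le1/L$ and $x_0=x_1$, consider

$$w_n=x_n+\frac{a_{n-1}-1}{a_n}(x_n-x_{n-1}),\qquad x_{n+1}=J^{\partial\varphi}_\lambda(w_n-\lambda\nabla f(w_n)), \tag{4.11}$$

where, for some $\kappa\in[0,1)$,

$$1=a_0=a_1\le a_2\le\cdots,\qquad a_n^2-a_{n-1}^2\le\kappa a_n. \tag{4.12}$$

Conditions of this type are studied in [2]. The choice $a_n=1+(n-1)/b$ for $n\ge1$, with $b>2$, is the version of FISTA in [9]. Its inertial factors tend to $1$.

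**Theorem 4.9** *(a) Let $\widetilde F$ be proper, convex and lower semicontinuous. Suppose that $cF\le\widetilde F\le F/c$ on a neighbourhood of a minimizer of $F$, for some $c\in(0,1]$. Then $\partial F$ has property (S) if and only if $\partial\widetilde F$ has.*

*(b) Under (4.12), method (4.11) converges strongly from every starting point if and only if $\partial F$ has property (S).*

*Proof* (a) Let the minimizer be $0$. Add to both functions the indicator function of a small closed ball centred at $0$. This does not change the orbits that start in the ball, so by Theorem 4.2 it does not affect property (S). We may therefore assume that the inequalities hold on $H$.

For an orbit of $\partial F$, the numbers $F(u_{k+1})+F^*(q_k)=\langle q_k,u_{k+1}\rangle$ are summable by Lemma 2.1(c). Since $\widetilde F\le F/c$ and $\widetilde F^*(cq_k)\le cF^*(q_k)$, Lemma 4.8 with $h=1/c$ shows that $\{u_k\}_{k\ge1}$ is a path of finite energy for $\partial\widetilde F$. If $\partial\widetilde F$ has property (S), this path converges strongly by Theorem 4.2. The converse follows by symmetry.

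(b) By (a), we may replace $F$ by $\lambda F$ and assume that $\lambda=1$. Put

$$F_n=F(x_n),\quad v_n=x_n-x_{n-1},\quad G_n=w_n-x_{n+1},\quad X_n=x_n+(a_{n-1}-1)v_n,\quad\omega_n=\|X_n-x_n\|.$$

Then $X_{n+1}=X_n-a_nG_n$. The proximal gradient inequality [5, Lemma 2.3] states that

$$\ell_n(z):=F_{n+1}+\langle G_n,z-w_n\rangle+\tfrac12\|G_n\|^2\le F(z)\quad\forall z\in H.$$

We recall two standard consequences, valid when $F_n<\infty$ and hence for all $n\ge2$. Expanding the square gives

$$a_n\ell_n(z)+a_n(a_n-1)\ell_n(x_n)=a_n^2F_{n+1}+\tfrac12\|X_{n+1}-z\|^2-\tfrac12\|X_n-z\|^2.$$

By $\ell_n(x_n)\le F_n$ and (4.12), this implies

$$a_n^2F_{n+1}+\tfrac12\|X_{n+1}-z\|^2+(1-\kappa)a_nF_n\le a_{n-1}^2F_n+\tfrac12\|X_n-z\|^2+a_n\ell_n(z). \tag{4.13}$$

Multiplying $\ell_n(x_n)\le F_n$ by $2a_n^2$ and using $a_n^2\ge(a_n-1)^2+a_n$, we also get

$$\omega_{n+1}^2-\omega_n^2+a_n\|v_{n+1}\|^2\le2a_n^2(F_n-F_{n+1}). \tag{4.14}$$

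**Claim 1:** Property (S) implies strong convergence of (4.11).

Since $\ell_n\le F$, we have $0\le F^*(G_n)\le-\ell_n(0)$. Summing (4.13) with $z=0$ shows that $\{X_n\}$ is bounded and

$$\sum_{n\ge2}a_n\big(F_n+F^*(G_n)\big)<\infty.$$

As $x_{n+1}$ lies between $x_n$ and $X_{n+1}$, the sequence $\{x_n\}$ is bounded. Summation by parts in (4.14) gives $\sum_n\|v_n\|^2<\infty$.

Let $\theta_n=(a_{n-1}-1)/a_n$ and $\pi_n=a_nF^*(-v_{n+1}/a_n)$. We have $-v_{n+1}=-\theta_nv_n+G_n$ and $\theta_na_{n-1}+1\le a_n$. Convexity and $F^*(0)=0$ therefore give $\pi_n\le\theta_n\pi_{n-1}+F^*(G_n)$, that is,

$$a_n\pi_n\le(a_{n-1}-1)\pi_{n-1}+a_nF^*(G_n).$$

Summing, we obtain $\sum_n\pi_n<\infty$.

For $n\ge2$, divide the segment $[x_n,x_{n+1}]$ into $\lceil a_n\rceil$ equal steps, and let $\{\xi_j\}$ list the resulting points. This segment contributes at most

$$2a_n(F_n+F_{n+1})+\pi_n+\|v_{n+1}\|^2$$

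to the series in Lemma 4.8 with $h=1$. Hence $\{\xi_j\}$ is a path of finite energy. By Theorem 4.2 it converges strongly, and so does its subsequence $\{x_n\}_{n\ge2}$.

**Claim 2:** Strong convergence of (4.11) from every point implies property (S).

Let $c=(1-\kappa)/2$. Within this claim, let $u_{k+1}=J_c^{\partial F}u_k$ and $q_k=(u_k-u_{k+1})/c$, and let constants depend only on $\kappa$. After discarding the first term, we may assume that $F(u_0)<\infty$.

Lemma 2.1(c), applied to $c\,\partial F$, shows that $\Lambda:=\sum_{k\ge0}F(u_k)<\infty$. Since $c\|q_k\|^2\le F(u_k)-F(u_{k+1})$,

$$c\sum_{k\ge0}(k+1)\|q_k\|^2\le\Lambda. \tag{4.15}$$

Run (4.11) from $x_1=u_0$, and put $\Sigma_n=\sum_{j=1}^na_jF_j$. Summation by parts in (4.14), together with $a_j\|v_{j+1}\|^2\ge\omega_{j+1}^2/a_{j+1}$, gives

$$\omega_{n+1}^2+\sum_{j=1}^{n+1}\frac{\omega_j^2}{a_j}\le2\Sigma_n. \tag{4.16}$$

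Let $k_0=0$, $k_n=k_{n-1}+\lfloor a_n\rfloor$ and $I_n=\{k_{n-1},\dots,k_n-1\}$. For $n\ge2$, (4.12) yields $a_n\le2a_{n-1}$ and $a_{n-1}^2\le a_1+\dots+a_{n-1}\le2k_{n-1}$. Hence, for all $n\geq1$,

$$a_n^2\le8(k+1)\quad\forall k\in I_n. \tag{4.17}$$

Since $q_k\in\partial F(u_{k+1})$,

$$\tfrac12\|X_n-u_{k+1}\|^2-\tfrac12\|X_n-u_k\|^2\le c\langle q_k,X_n-u_{k+1}\rangle\le cF_n+c\,\omega_n\|q_k\|.$$

Sum this over $k\in I_n$ and add (4.13) with $z=u_{k_n}$, noting that $a_nF(u_{k_n})\le2\sum_{k\in I_n}F(u_k)$. Then sum over the iterations. We obtain

$$\tfrac12\|X_{n+1}-u_{k_n}\|^2+c\Sigma_n\le3\Lambda+c\sum_{j=1}^n\sum_{k\in I_j}\frac{\omega_j}{a_j}\,a_j\|q_k\|\le3\Lambda+4\sqrt{c\Sigma_n\Lambda},$$

where the last step uses the Cauchy–Schwarz inequality and (4.15)–(4.17). Therefore $\Sigma_n\le C\Lambda$ and, by (4.16),

$$\|x_{n+1}-u_{k_n}\|^2\le C\Lambda\quad\forall n.$$

Also $\sum_{k\in I_n}\|q_k\|\to0$ by (4.15) and (4.17). Since $\{x_n\}$ converges strongly, it follows that

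$$\limsup_{k,l\to\infty}\|u_k-u_l\|\le C\sqrt\Lambda.$$

Replacing $u_0$ by a later term makes $\Lambda$ arbitrarily small. Thus the PPM with step $c$ converges strongly from every point, and Theorem 4.2 gives property (S). □

## 5 Examples

In this section, Algorithm 3.3 is always used under Assumptions 3.1 and 3.2.

**Example 5.1** (Strong convergence) Suppose that $M(p-x)=-M(p+x)$ for some $p\in\Omega$ and all $x$. This holds, for instance, when $M$ is affine. Then $J$ is odd about $p$. The iterates of an odd, asymptotically regular, nonexpansive map on $H$ converge strongly [3], so $M$ has property (S). Hence Algorithm 3.3 converges strongly, even if neither $A$ nor $B$ has this symmetry.

In the other direction, Güler [11] gave a convex function $F$ such that $\partial F$ does not have property (S). The PPM for $F$ is the gradient method for its Moreau envelope $f$. By Remark 3.7 and Theorem 4.2, $\nabla f$ does not have property (S) either. Take $A=\nabla f$ and $B=0$. For every admissible choice of parameters, Algorithm 3.3 then fails to converge strongly from some points arbitrarily close to any given solution.

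**Example 5.2** (Stopping test) The computations in [18] stop when $\|w_n-y_n\|$ is small. We have

$$C^{-1}\rho(w_n)\le\|w_n-y_n\|\le r_n,$$

and the sequences $\{w_n\}$ also form a dissipative method. Theorem 4.5 therefore bounds the worst stopping time on a ball from both sides in terms of the PPM.

If $A+B=\partial F$, as in the image restoration problem of [18], then orbits in $\mathbb B(p,R)$ satisfy

$$\sum_{k\ge1}k\|q_k\|^2\le\sum_{k\ge1}\big(F(u_k)-\min F\big)\le R^2/2.$$

Hence $\rho(u_k)\le R/k$. So Algorithm 3.3 reaches $\|w_n-y_n\|\le\delta$ within $O(R/\delta)$ iterations for $\delta\le R$, whereas square summability of the residuals alone gives $O(R^2/\delta^2)$.

**Example 5.3** (Linear rates) Let $\gamma_1(R)$ be the best constant in (4.9) for period one. By (2.1), $d(Jx)^2\le(1-\gamma_1(R)^2)d(x)^2$ on $\mathbb B(p,R)$. Thus (4.10) with $l=1$ gives

$$\tfrac12\gamma_1(R)^2\le\gamma(R)\le\gamma_1(R).$$

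By Theorem 4.7, Algorithm 3.3 therefore converges linearly, uniformly on each ball as in Theorem 4.7(b), exactly when the usual error bound holds on each ball.

If $M$ is linear and $\Omega\ne H$, then $J$ leaves $\Omega^\perp$ invariant. Parseval's identity for periodic sequences and the density of the roots of unity give

$$\gamma(R)=\inf\big\{\|(zI-J)x\|:\ |z|=1,\ x\perp\Omega,\ \|x\|=1\big\},$$

computed in the complexification of $H$. In this case, Theorem 4.7 is a counterpart for splitting methods of Wei's resolvent criterion for linear contraction semigroups [25].

On $H=\mathbb C$, both $Mx=\omega x$ and $Mx=i\omega x$ have $\gamma_1\sim\omega$ as $\omega\downarrow0$. However, $\gamma\sim\omega$ for the first operator and $\gamma\sim\omega^2/2$ for the second. So the usual error bound constant does not determine the order of the rate.

**Example 5.4** (The logarithm in Theorem 4.5(a) is necessary for $e=d$) Regard $H=\mathbb C^N$ as a real Hilbert space. Let $S(y_0,\dots,y_{N-1})=(y_1,\dots,y_{N-1},0)$ and $M=I-S$. Then $M$ is maximal monotone and $\Omega=\{0\}$.

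The matrix $\operatorname{diag}(2^{-j})$ conjugates $S$ to $S/2$, so $\|J^k\|\le2^N(2/3)^k$. For every fixed $C$,

$$N^d_{\rm PPM}(C,2^{-N}/C)=O(N). \tag{5.1}$$

Fix $\mu\in(0,1)$. We construct a splitting of $M$ with $L=\mu$ for which Algorithm 3.3, with $\theta_n=0$ and $\tau_n=1/2$, needs at least a constant times $N^2$ iterations. The constant $K$ is then independent of $N$.

For $b>0$, put

$$\sigma=\exp(-b/N),\qquad\nu=\exp(i/\sqrt N),\qquad\zeta=1-\sigma\nu,\qquad y_j=\nu^j(\sigma^j-\sigma^N).$$

Then $g:=My=\zeta y+f$, where $f_j=\nu^{j+1}\sigma^N(1-\sigma)$. As $N\to\infty$,

$$N|\zeta|^2\to1,\qquad N\operatorname{Re}\zeta\to b+\tfrac12,\qquad\|f/\zeta\|\to b\exp(-b),$$

$$\|g\|^2\to\int_0^1\big(\exp(-bt)-\exp(-b)\big)^2dt.$$

The integral is asymptotic to $1/(2b)$ as $b\to\infty$. So, with $\alpha=\mu/8$, we can fix $b$ such that $\|f/\zeta\|\le\alpha\|g\|$ for all large $N$.

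By the intermediate value theorem, there is $c\in[1-\alpha,1+\alpha]$ for which $v=cg+f/\zeta$ satisfies $\|v-g/2\|=\|g\|/2$. Put $a=v-g$. Then $\operatorname{Re}(a^*v)=0$, $\|a\|\le2\alpha\|g\|$ and $\|v\|\ge(1-2\alpha)\|g\|$. The matrix

$$A=\frac{av^*-va^*}{\|v\|^2}+\frac{(a^*v)\,vv^*}{\|v\|^4}$$

is skew-Hermitian, with $Av=a$ and $\|A\|\le3\|a\|/\|v\|\le\mu$. Hence $A$ and $B=M-A$ are maximal monotone, and $\lambda_n=1$ for all $n$.

Let $w=y+v=(\zeta^{-1}+c)g$. Then $w-Aw=y+By$, so $y=J^B_1(w-Aw)$. Furthermore,

$$y+Aw-Ay=w-g=(1-\chi)w,\qquad\chi=\frac\zeta{1+c\zeta}.$$

Starting from $x_1=w/\|w\|$, the algorithm therefore produces $x_n=(1-\chi/2)^{n-1}x_1$. For large $N$,

$$0\le\operatorname{Re}\chi\le\operatorname{Re}\zeta+c|\zeta|^2\le(b+2)/N,$$

so $\|x_n\|\ge\big(1-(b+2)/N\big)^{n-1}$. Reaching distance $\delta=2^{-N}$ takes at least a constant times $N^2$ iterations. This exceeds (5.1) by a factor of order at least $N=\log_2(1/\delta)$.

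## 6 Conclusion

For dissipative methods, strong convergence from all starting points, the polynomial order of the iteration count, and the order of the uniform linear rate are properties of the operator $M$. In particular, under Assumptions 3.1 and 3.2, neither the splitting $M=A+B$ nor the inertia and relaxation in Algorithm 3.3 changes them.

These parameters can still change constant factors, and our constants deteriorate as $\epsilon$ or $\underline\tau$ tends to zero. The rate comparisons concern the worst starting point in a ball, and not a single prescribed starting point. We have not treated Douglas–Rachford splitting, anchored methods, or step sizes that tend to zero or infinity. We also do not know whether Theorem 4.9(b) holds in the limiting case $\kappa=1$, which contains the original FISTA [5].
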